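\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\dif{\mathrm{d}}
\def\mE{\mathbb E}
\def\mN{\mathbb N}
\def\mR{\mathbb R}
\def\mT{\mathbb T}
\def\mX{\mathbb X}
\def\mY{\mathbb Y}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\sB{\mathscr B}
\def\sC{\mathscr C}
\def\sF{\mathscr F}
\allowdisplaybreaks

\begin{document}

\title[Stochastic Monge-Kantorovich problem with measurable cost]
{Stochastic Monge-Kantorovich Problem with Measurable Cost and its Dual Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic Monge-Kantorovich problem for an arbitrary measurable cost with values in
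$[0,\infty]$. Over a Souslin or universally complete parameter space, a dual problem with finite value has a
jointly measurable solution, with no exceptional parameters, if and only if it is solvable for each parameter and its
value is measurable. This yields stochastic duality and a characterization of optimal plans without any continuity
of the cost. Examples show that the analogous selection theorem for plans is false, and that on a general
measurable space the value need not be measurable even for lower semicontinuous costs.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Throughout, $\mX$ and $\mY$ are Polish spaces, $(\Omega,\sF)$ is a measurable space, $\mu$ and $\nu$ are probability
kernels from $\Omega$ to $\mX$ and $\mY$, and $c:\Omega\times\mX\times\mY\to[0,\infty]$ is measurable. Products carry the
product $\sigma$-field, and $\pi(f)$ stands for $\int f\dif\pi$. Each $\omega$ determines a Monge-Kantorovich
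problem with value
\[
C(\omega):=\inf_{\pi\in\Pi(\mu_\omega,\nu_\omega)}\int_{\mX\times\mY}c(\omega,x,y)\pi(\dif x,\dif y),
\]
where $\Pi(\mu_\omega,\nu_\omega)$ is the set of plans, that is, of couplings of $\mu_\omega$ and $\nu_\omega$.

For the dual problem we regard a pair of Borel functions $\psi:\mX\to(-\infty,\infty]$ and $\phi:\mY\to[-\infty,\infty)$
as one function $u$ on the disjoint union $Z:=\mX\sqcup\mY$, which carries the measure $m_\omega:=\mu_\omega+\nu_\omega$. Put
\[
\nabla u(x,y):=\phi(y)-\psi(x),\qquad J_\omega(u):=\nu_\omega(\phi)-\mu_\omega(\psi),\qquad u^K:=(-K)\vee(u\wedge K),
\]
where $J_\omega$ is defined for integrable $u$. We call $u$ \emph{admissible} at $\omega$ if $\nabla u\leq c(\omega)$ at every
point of $\mX\times\mY$. The set $\cA_\omega$ of bounded admissible functions contains all truncations $u^K$ of an
admissible $u$, because $c\geq0$. The dual value is
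\[
D(\omega):=\sup_{u\in\cA_\omega}J_\omega(u)\in[0,C(\omega)].
\]
When $D(\omega)<\infty$, a \emph{dual maximizer} at $\omega$ is an admissible, $m_\omega$-a.e. finite $u$ with
\begin{equation}\label{max}
\lim_{K\to\infty}J_\omega(u^K)=D(\omega).
\end{equation}
For integrable $u$ this means $J_\omega(u)=D(\omega)$. One has $C(\omega)=D(\omega)$ if $c(\omega)$ is bounded or lower
semicontinuous (Kellerer \cite{Kel}). Beiglb\"ock and Schachermayer \cite[Theorem 2]{Be-Sc} proved the following
(Lemma \ref{trunc} translates their notion of maximizer into ours):
\begin{equation}\label{BS}
\begin{gathered}
\text{if $C(\omega)<\infty$ and $c(\omega)$ is $\mu_\omega\otimes\nu_\omega$-a.e. finite,}\\
\text{then $C(\omega)=D(\omega)$ and a dual maximizer exists at $\omega$.}
\end{gathered}
\end{equation}
Integrable maximizers need not exist even for the quadratic cost, and for costs that are infinite on a large set
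there may be no maximizer at all \cite[Section 4]{Be-Sc}.

Let $\cK(\mu,\nu)$ be the set of kernels $\pi$ with $\pi_\omega\in\Pi(\mu_\omega,\nu_\omega)$ for all $\omega$.
Given a probability $P$ on $\sF$, the stochastic problem and its dual are
\[
C^{\mathrm{stoch}}:=\inf_{\pi\in\cK(\mu,\nu)}\mE\,\pi_\omega(c(\omega)),\qquad
D^{\mathrm{stoch}}:=\sup_u\mE\,J_\omega(u(\omega)).
\]
Here $u$ is measurable on $\Omega\times Z$, admissible at every $\omega$, and $\mE\,m_\omega(|u(\omega)|)<\infty$.
Zhang \cite[Theorems 1.1, 1.3, 1.4]{Zh} treated costs that are continuous in $(x,y)$ and satisfy
$\mE(\mu_\omega\otimes\nu_\omega)(c(\omega))<\infty$. His results are the measurability of $C$, the existence of an optimal
kernel, the equality $C^{\mathrm{stoch}}=D^{\mathrm{stoch}}$, and an almost sure description of optimal kernels by a measurable
pair $(\psi,\phi)$. Bogachev and Malofeev \cite{Bo-Ma} repaired a gap in the existence proof, and obtained a Borel value
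and Borel optimal plans for finite lower semicontinuous costs over a Souslin parameter space. For a Borel cost, Toneian
\cite{To} showed that the value is universally measurable but need not be Borel, and selected optimal plans almost
everywhere when they exist.

On the dual side, parametrized results for costs built from a metric are given in \cite{DPR,Ki-Ta} and
\cite[Lemma 4.1]{HHL}. The closest work for measurable costs is that of Kr\v sek and Pammer \cite{Kr-Pa} on adapted
transport. For costs bounded above by a sum of integrable functions, they construct dual optimizers that depend
measurably on the past, using capacitability and measurable convex combinations.

We determine exactly when the dual problem can be solved measurably, with no regularity, bound or finiteness
imposed on $c$. A \emph{measurable dual maximizer} is a measurable $u$ on $\Omega\times Z$ such that $u(\omega)$ is a dual
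maximizer at \emph{every} $\omega$. We call $(\Omega,\sF)$ \emph{Souslin} if it is isomorphic to an analytic subset of a Polish
space with its Borel $\sigma$-field. We call it \emph{universally complete} if $\sF$ is the intersection of its completions under
all probabilities. Standard Borel spaces are of the first kind. Complete probability spaces, and the universal
completion of any measurable space, are of the second.

\begin{theorem}\label{Main1}
Let $(\Omega,\sF)$ be Souslin or universally complete, and let $D(\omega)<\infty$ for all $\omega$. The following are equivalent:

(a) there is a measurable dual maximizer;

(b) $D$ is $\sF$-measurable and a dual maximizer exists at each $\omega$.

\noindent If (b) holds with an $m_\omega$-integrable maximizer at each $\omega$, then the function in (a) can be chosen
$m_\omega$-integrable at each $\omega$. In the universally complete case $C$ and $D$ are always $\sF$-measurable.
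\end{theorem}

For costs as in \eqref{BS}, the measurability of $C$ therefore carries with it duality and the
description of optimal plans for every $\omega$.

\begin{theorem}\label{Main2}
Let $(\Omega,\sF)$ be Souslin or universally complete. Suppose that for each $\omega$, $C(\omega)<\infty$ and $c(\omega)$ is
$\mu_\omega\otimes\nu_\omega$-a.e. finite. The following are equivalent:

(a) $C$ is $\sF$-measurable;

(b) there are bounded measurable $u_n$ with $u_n(\omega)\in\cA_\omega$ and $J_\omega(u_n(\omega))\to C(\omega)$ for every $\omega$;

(c) there is a measurable dual maximizer $u$.

\noindent They hold if $\sF$ is universally complete, and also if some $\pi\in\cK(\mu,\nu)$ is optimal at every $\omega$.
For $u$ as in (c), the measurable set $\Gamma:=\{\nabla u=c\}$ satisfies, for every $\omega$ and every
$\pi\in\Pi(\mu_\omega,\nu_\omega)$,
\begin{equation}\label{contact}
\pi\text{ is optimal at }\omega\iff\pi(\Gamma_\omega)=1.
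\end{equation}
\end{theorem}

Next, on an arbitrary probability space, the stochastic problem reduces to the deterministic ones for every measurable cost.

\begin{theorem}\label{Main3}
Let $(\Omega,\sF,P)$ be any probability space. Then $C$ and $D$ are measurable for the completion of $\sF$,
\[
C^{\mathrm{stoch}}=\mE C,\qquad D^{\mathrm{stoch}}=\mE D,
\]
and bounded functions suffice in the definition of $D^{\mathrm{stoch}}$. If $C^{\mathrm{stoch}}<\infty$, then:

(i) $C^{\mathrm{stoch}}$ is attained if and only if $C(\omega)$ is attained for almost all $\omega$.

(ii) $C^{\mathrm{stoch}}=D^{\mathrm{stoch}}$ if and only if $C=D$ almost surely.

(iii) Suppose that for almost all $\omega$, $C(\omega)=D(\omega)$ and a dual maximizer exists; this is so for every
finite-valued $c$. Then there is a measurable $u$ that is admissible at every $\omega$ and a dual maximizer at almost every
$\omega$. A kernel $\pi\in\cK(\mu,\nu)$ attains $C^{\mathrm{stoch}}$ if and only if
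$\pi_\omega\{\nabla u(\omega)=c(\omega)\}=1$ almost surely.
\end{theorem}

\begin{remark}
The formula for $C^{\mathrm{stoch}}$ and part (i) follow from standard selection theory (compare \cite[Theorem 3.9]{To}) and are
included for completeness. The formula for $D^{\mathrm{stoch}}$ gives stochastic duality for all lower semicontinuous
costs with values in $[0,\infty]$, the case left aside in \cite[Remark 1.5]{Zh}. The Lipschitz continuity and
$c$-convexity of the dual functions in \cite{Zh} come from the continuity of $c$, and we do not assert them.
\end{remark}

Our last result shows that Theorem \ref{Main1} has no counterpart for plans, and that its hypothesis on $\Omega$ cannot be
omitted. Part (iii) shows that the measurability of the value in \cite[Theorem 1.1]{Zh} fails for lower semicontinuous
costs, so the Souslin hypothesis in \cite{Bo-Ma} cannot be omitted either.

\begin{theorem}\label{Main4}
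Let $\mT=\mR/\mathbb Z$, $\mX=\mT\times\{0,1\}$, $\mY=\mT$, and let $\mu_\omega,\nu_\omega$ be the uniform laws. Each of the following
occurs for a measurable $\{0,1\}$-valued cost such that at every $\omega$ there are an optimal plan and a bounded dual
maximizer, and $C(\omega)=D(\omega)$. In each case $\sF$ is the Borel $\sigma$-field.

(i) $\Omega$ is Polish, $C\equiv1/2$, and no kernel is optimal at every $\omega$.

(ii) $\Omega$ is a coanalytic subset of a Polish space, each $c(\omega)$ is lower semicontinuous, $C\equiv1/2$, and there is
no measurable dual maximizer.

(iii) $\Omega$ is as in (ii), each $c(\omega)$ is lower semicontinuous, and $C$ is not measurable.
\end{theorem}

\begin{remark}
Two difficulties arise in Theorem \ref{Main1}. First, admissibility is an inequality at all points, hence a coanalytic
condition on the parameter, to which the usual selection theorems do not apply. We express the $L^1$-distance to
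$\cA_\omega$ through a bounded transport problem and treat the latter by the method of \cite{Kel,Kr-Pa}. Second, one can
only arrange for maximizing sequences to be bounded in measure, and convex combinations may destroy this property.
We use weighted medians instead. They give limits that are finite outside small sets, and these limits are then
joined by lattice operations.
\end{remark}

Section 2 collects the tools, and Section 3 contains the proofs of the four theorems. In Section 4 we obtain measurable
Kantorovich-Rubinstein potentials for a random metric that is merely measurable.

\section{Preliminaries}

In the first three lemmas $\omega$ is fixed and dropped from the notation. The first is the truncation argument
behind \cite[Lemma 1.1]{Be-Sc}.

\begin{lemma}\label{trunc}
Let $u$ be Borel and $m$-a.e. finite, and let $\pi\in\Pi(\mu,\nu)$. If $(\nabla u)^+$ or $(\nabla u)^-$ is $\pi$-integrable, then
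$J(u^K)\to\pi(\nabla u)$.
\end{lemma}
\begin{proof}
Where $u(x)$ and $u(y)$ are finite, $\nabla u^K(x,y)=\int_{u(x)}^{u(y)}1_{[-K,K]}(s)\dif s$. Hence
$(\nabla u^K)^\pm\uparrow(\nabla u)^\pm$ $\pi$-a.e. Since $J(u^K)=\pi(\nabla u^K)$, monotone convergence applies.
\end{proof}

The change of topology in the next proof is borrowed from \cite{Be-Pr}.

\begin{lemma}\label{plan}
Let $u_n\in\cA$ for $n\in\mN$, and put $c':=\sup_n(\nabla u_n)^+$. There is $\pi\in\Pi(\mu,\nu)$ with $\pi(c')\leq D$.
\end{lemma}
\begin{proof}
Give $\mX$ and $\mY$ finer Polish topologies with the same Borel sets, for which all $u_n$ are continuous
\cite[13.11]{Kec}. Then $c'$ is lower semicontinuous. By \cite[Theorems 4.1 and 5.10(i)]{Vi} its primal value is attained and
equals its dual value, which is at most $D$ since $0\leq c'\leq c$.
\end{proof}

Assume $D<\infty$ and put $\delta(u):=D-J(u)\geq0$ for $u\in\cA$. Let $\cM=\cM_\omega$ be the set of Borel functions
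$v:Z\to[-\infty,\infty]$ such that
\begin{itemize}
\item[(M1)] $v(y)\leq v(x)+c(x,y)$ whenever $c(x,y)<\infty$;
\item[(M2)] there are $u_n\in\cA$ with $\delta(u_n)\to0$ and $m(|\arctan u_n-\arctan v|)\to0$.
\end{itemize}
A \emph{lattice polynomial} in given functions is obtained from them by finitely many operations $\vee$ and $\wedge$. That dual
solutions form a lattice is classical in the finite case \cite{Sh-Sh}. We need a quantitative version.

\begin{lemma}\label{lattice}
(i) A lattice polynomial $p$ in $u_1,\dots,u_N\in\cA$ belongs to $\cA$, and $\delta(p)\leq\sum_{k=1}^N\delta(u_k)$.

(ii) $\cM$ is stable under $\vee$, $\wedge$, addition of real constants, and pointwise upper limits of sequences.

(iii) Let $u_n\in\cA$ satisfy $\sum_n\delta(u_n)<\infty$, and let $p_n$ be a lattice polynomial in $u_n,u_{n+1},\dots$. Then
$\limsup_np_n\in\cM$.

(iv) Let $v\in\cM$ be $m$-a.e. finite. Replace its infinite values by $+\infty$ on $\mX$ and by $-\infty$ on $\mY$. The resulting
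function is a dual maximizer.
\end{lemma}
\begin{proof}
(i) Induction on the number of operations gives $\min_k\nabla u_k\leq\nabla p\leq\max_k\nabla u_k$, so $p\in\cA$. With $c'$ and
$\pi$ from Lemma \ref{plan} for $u_1,\dots,u_N$,
\[
\nabla p\geq\min_k\nabla u_k\geq\sum_{k=1}^N\nabla u_k-(N-1)c'.
\]
Integration against $\pi$ gives $J(p)\geq\sum_kJ(u_k)-(N-1)D$, which is the claim.

(ii) Stability under $\vee$ and $\wedge$ follows from (i). Adding a constant changes neither $\nabla u$ nor $J(u)$.
Both (M1) and (M2) pass to pointwise limits, the latter by dominated convergence and a diagonal choice. An upper
limit is a decreasing limit of increasing limits of finite maxima.

(iii) By (i), $q_{n,l}:=p_n\vee\dots\vee p_l$ lies in $\cA$ and $\delta(q_{n,l})\leq\sum_{k\geq n}\delta(u_k)$. As
$\limsup_np_n=\lim_n\lim_lq_{n,l}$ pointwise, (M1) and (M2) follow in the same way.

(iv) The resulting function $u$ is admissible by (M1). After passing to a subsequence in (M2), $u_n\to u$ $m$-a.e.
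Take $c'$ and $\pi$ from Lemma \ref{plan} for this sequence. Then $\nabla u_n\to\nabla u$ $\pi$-a.e. and
$\nabla u_n\leq c'\in L^1(\pi)$. Thus $(\nabla u)^+$ is integrable, and Fatou's lemma gives $\pi(\nabla u)\geq\lim_nJ(u_n)=D$. By
Lemma \ref{trunc}, $\lim_KJ(u^K)\geq D$. The reverse inequality holds because $u^K\in\cA$.
\end{proof}

We now let $\omega$ vary. The following is \cite[Lemma A1.1]{De-Sc} with a parameter; measurable convex combinations of
this kind are used in \cite{Kr-Pa}. Let $\Lambda_n$ be the countable set of finitely supported rational probability
vectors on $\{n,n+1,\dots\}$.

\begin{lemma}\label{komlos}
Let $(\Omega,\sF)$ be arbitrary and let $f_n:\Omega\times Z\to[0,\infty)$ be measurable. There are measurable maps
$\lambda^n:\Omega\to\Lambda_n$ such that, for every $\omega$, the functions
$g_n(\omega):=\sum_k\lambda^n_k(\omega)f_k(\omega)$ converge $m_\omega$-a.e. in $[0,\infty]$.
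\end{lemma}
\begin{proof}
Put $\Phi_\omega(\lambda):=m_\omega(\exp(-\sum_k\lambda_kf_k(\omega)))$. The measurable functions
$a_n(\omega):=\inf_{\Lambda_n}\Phi_\omega$ increase to some $a(\omega)\leq2$. Let $N_n(\omega)$ be the least $N\geq n$ with
$a_N>a-4^{-n}$, so that $N_n\leq N_{n+1}$. In a fixed enumeration of $\Lambda_1$, let $\lambda^n(\omega)$ be the first element
of $\Lambda_{N_n}$ with $\Phi_\omega<a+4^{-n}$. The midpoint of $\lambda^n$ and $\lambda^{n+1}$ lies in $\Lambda_{N_n}$. Hence
\[
m_\omega\big((e^{-g_n/2}-e^{-g_{n+1}/2})^2\big)
=\Phi_\omega(\lambda^n)+\Phi_\omega(\lambda^{n+1})-2\Phi_\omega\Big(\frac{\lambda^n+\lambda^{n+1}}2\Big)\leq4^{1-n}.
\]
The increments of $e^{-g_n/2}$ thus have summable $L^2(m_\omega)$-norms, and the sequence converges a.e.
\end{proof}

A product measurable function involves only countably many sets $F_n\in\sF$. Taking
$\tau(\omega):=((1_{F_n}(\omega))_n,\mu_\omega,\nu_\omega)$, we obtain a Polish space $T$, a measurable map $\tau:\Omega\to T$,
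and Borel kernels and a Borel cost over $T$, denoted by the same letters, such that
\begin{equation}\label{factor}
\mu_\omega=\mu_{\tau(\omega)},\qquad\nu_\omega=\nu_{\tau(\omega)},\qquad c(\omega)=c(\tau(\omega)).
\end{equation}
If $\Omega$ is Souslin, measurable maps into Polish spaces send sets of $\sF$ to analytic sets. If $\Omega$ is universally
complete, they pull universally measurable sets, in particular analytic sets, back into $\sF$.

For a Borel function $h\geq0$ on $T\times\mX\times\mY$ put
\[
S_t(h):=\sup_{\pi\in\Pi(\mu_t,\nu_t)}\pi(h(t)).
\]
The set $\{(t,\pi):\pi\in\Pi(\mu_t,\nu_t)\}$ and the map $(t,\pi)\mapsto\pi(h(t))$ are Borel. By projection,
\begin{equation}\label{analytic}
\{t:S_t(h)>r\}\text{ and }\{t:C(t)<r\}\text{ are analytic for all }r\in\mR.
\end{equation}

Let $\sC$ be the class of preimages of coanalytic sets under measurable maps from $\Omega$ to Polish spaces. It contains
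$\sF$. Since countably many maps can be combined into one, it is stable under countable unions and intersections.

\begin{lemma}\label{novikov}
Let $\Omega$ be Souslin or universally complete, and let $\Omega=\bigcup_nR_n$ with $R_n\in\sC$. There is a measurable
partition $(F_n)$ of $\Omega$ with $F_n\subset R_n$.
\end{lemma}
\begin{proof}
In the universally complete case $\sC=\sF$. In the Souslin case write $R_n=\theta^{-1}(W_n)$ with a single measurable map
$\theta$ and coanalytic sets $W_n$. The analytic sets $\theta(\Omega)\setminus W_n$ have empty intersection. By Novikov's
separation theorem \cite[28.5]{Kec} they are contained in Borel sets $B_n$ with empty intersection. The measurable sets
$\Omega\setminus\theta^{-1}(B_n)\subset R_n$ cover $\Omega$, and it remains to make them disjoint.
\end{proof}

The next theorem is Kellerer's duality for bounded functions, uniformly in the parameter. Its proof follows the
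capacity method of \cite{Kel} and \cite{Kr-Pa}.

\begin{theorem}\label{cover}
Let $h:T\times\mX\times\mY\to[0,M]$ be Borel, let $A\subset T$ be analytic, and let $r\geq0$ satisfy $S_t(h)\leq r$ for
$t\in A$. There is a Borel $f:T\times Z\to[0,M]$ such that, for all $t\in A$, $x\in\mX$ and $y\in\mY$,
\[
f(t,x)+f(t,y)\geq h(t,x,y),\qquad m_t(f(t))\leq r.
\]
\end{theorem}
\begin{proof}
We may take $M=1$. Choose metrizable compactifications $\bar T,\bar\mX,\bar\mY$. Embed $T$ into
$\bar T\times\cP(\bar\mX)\times\cP(\bar\mY)$ by the Borel injection $t\mapsto(t,\mu_t,\nu_t)$, and extend $h$ by zero. We may
thus assume that $T,\mX,\mY$ are compact and that $\mu_t,\nu_t$ are weakly continuous in $t$.

Say that a Borel $f:T\times Z\to[0,1]$ \emph{covers} a set $E\subset T\times\mX\times\mY\times[0,1]$ if $f(t,x)+f(t,y)\geq s$
for all $(t,x,y,s)\in E$. Define the increasing set function
\[
\gamma(E):=\inf\Big\{\sup_{t\in T}m_t(f(t)):f\text{ covers }E\Big\}\leq2.
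\]
Let $E_n\uparrow E$ and $a:=\lim_n\gamma(E_n)$. Choose $f_n$ covering $E_n$ with $\sup_tm_t(f_n(t))\leq a+1/n$, and take $g_n$ from
Lemma \ref{komlos}. Then $g_n$ covers $E_n$, so $f:=\limsup_ng_n$ covers $E$. By dominated convergence $m_t(f(t))\leq a$ for
every $t$. Hence $\gamma(E)=a$. The case $E_n=E$ shows that the infimum defining $\gamma(E)$ is attained.

For a compact set $L$ let $h_L(t,x,y):=\max(\{0\}\cup\{s:(t,x,y,s)\in L\})$, an upper semicontinuous function. Clearly
$\sigma(L):=\sup_tS_t(h_L)\leq\gamma(L)$. Let $a>\sigma(L)$. For each $t$, the duality theorem \cite[Theorem 5.10(i)]{Vi} for the
cost $1-h_L(t)$ provides a continuous function $f^t$ on $Z$ with
\[
f^t(x)+f^t(y)>h_L(t,x,y)\quad\text{for all }x,y,\qquad m_t(f^t)<a.
\]
Since $\min_\mX f^t+\min_\mY f^t>0$, we can make $f^t\geq0$ by adding a constant on $\mX$ and subtracting it on $\mY$. By
compactness, the same function $f^t$ satisfies both inequalities for all parameters in a neighbourhood of $t$. A finite
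partition of unity on $T$ yields a continuous $f\geq0$ on $T\times Z$ such that $f(t)$ satisfies them for every $t$. The open
set $U:=\{s<f(t,x)+f(t,y)\}$ contains $L$ and is covered by $f\wedge1$, so $\gamma(U)\leq a$. Therefore
\[
\gamma(L)=\sigma(L)=\inf\{\gamma(U):U\supset L\text{ open}\},
\]
and $\gamma$ is a capacity.

The set $E:=\{(t,x,y,s):t\in A,\ 0\leq s\leq h(t,x,y)\}$ is analytic, and $\sigma(L)\leq r$ for each compact $L\subset E$. By
Choquet's theorem \cite[30.13]{Kec}, $\gamma(E)$ is the supremum of $\gamma(L)$ over these $L$. Thus $\gamma(E)\leq r$, and a
function attaining $\gamma(E)$ has the required properties.
\end{proof}

In the universally complete case we shall glue together uncountably many such functions. The following form of outer
regularity allows us to do so without losing product measurability.

\begin{lemma}\label{code}
For each $M>0$ there is a Borel $H:\{0,1\}^\mN\times Z\to[0,M]$ with the following property. For every Borel
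$f:T\times Z\to[0,M]$ and $\eps>0$ there is a Borel $a:T\to\{0,1\}^\mN$ such that, for all $t$,
\[
H(a(t),\cdot)\geq f(t),\qquad m_t(H(a(t),\cdot))\leq m_t(f(t))+\eps.
\]
\end{lemma}
\begin{proof}
Let $(O_n)$ be a countable base of $Z':=Z\times[0,M]$ that is stable under finite intersections, and let
$\kappa_t:=m_t\otimes\mathrm{Leb}$. Call a set \emph{elementary} if it has the form $\bigcup_nB_n\times O_n$ with Borel $B_n\subset T$.
Consider the Borel sets $E\subset T\times Z'$ that, for each $\eps>0$, lie in an elementary set $O$ with
$\sup_t\kappa_t(O_t\setminus E_t)\leq\eps$.

This class contains the open sets and is stable under countable unions. It is also stable under countable
intersections. Indeed, if $E=\bigcap_{i\geq1}E_i$, take $O^i\supset E_i$ with error $\eps2^{-i-1}$, and let $N(t)$ be the least
$N$ with $\kappa_t(\bigcap_{i\leq N}O^i_t\setminus E_t)\leq\eps$. Then $N$ is finite and Borel, and the set with sections
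$\bigcap_{i\leq N(t)}O^i_t$ is elementary. Hence the class contains all Borel sets.

Apply this to $E=\{(t,z,s):s\leq f(t,z)\}$, and put $a(t):=(1_{B_n}(t))_n$ and
\[
H(a,z):=\mathrm{Leb}\Big\{s:(z,s)\in\bigcup_{n:a_n=1}O_n\Big\}.\qedhere
\]
\end{proof}

Fix a countable algebra generating $\sB(Z)$. Its simple functions with rational values are dense in every $L^1(m_\omega)$,
whose norm we denote by $\|\cdot\|_\omega$. Let $(e_k,r_k)_{k\in\mN}$ enumerate all pairs consisting of such a function and a
positive rational number.

\begin{proposition}\label{dense}
Let $\Omega$ be Souslin or universally complete. There are sets $\Omega_k\in\sC$ such that:

(i) if $\|u-e_k\|_\omega\leq r_k$ for some $u\in\cA_\omega$, then $\omega\in\Omega_k$;

(ii) for each $F\in\sF$ with $F\subset\Omega_k$ there is a bounded measurable $u$ on $\Omega\times Z$ such that
$u(\omega)\in\cA_\omega$ for all $\omega$, and $\|u(\omega)-e_k\|_\omega\leq2r_k$ for $\omega\in F$.

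\noindent In the universally complete case there are bounded measurable functions $u_k$ such that $\{u_k(\omega):k\in\mN\}$ is a
$\|\cdot\|_\omega$-dense subset of $\cA_\omega$ for every $\omega$.
\end{proposition}
\begin{proof}
Using \eqref{factor}, define
\[
h_k:=(\nabla e_k-c)^+,\qquad W_k:=\{t\in T:S_t(h_k)\leq r_k\},\qquad\Omega_k:=\tau^{-1}(W_k).
\]
The function $h_k$ is bounded and Borel, and $W_k$ is coanalytic by \eqref{analytic}. If $u\in\cA_t$, then
$h_k(t,x,y)\leq|e_k-u|(x)+|e_k-u|(y)$. This proves (i).

For (ii) it suffices to find a bounded measurable $f\geq0$ on $\Omega\times Z$ with
\begin{equation}\label{need}
f(\omega,x)+f(\omega,y)\geq h_k(\tau(\omega),x,y),\qquad m_\omega(f(\omega))\leq2r_k\qquad(\omega\in F).
\end{equation}
We then let $u(\omega)$ be $e_k+f(\omega)$ on $\mX$ and $e_k-f(\omega)$ on $\mY$ for $\omega\in F$, and $u(\omega)=0$ otherwise. In
the Souslin case, apply Theorem \ref{cover} with $A=\tau(F)$ and compose with $\tau$.

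Now let $\Omega$ be universally complete. The coanalytic set $W_k$ is a disjoint union of Borel sets $B_\xi$, indexed by
the countable ordinals, such that each Borel subset of $W_k$ meets only countably many of them. This is the
boundedness theorem for the constituents of a coanalytic set; see \cite[27.1 and 31.2]{Kec}. For each $\xi$, apply
Theorem \ref{cover} with $A=B_\xi$, and then Lemma \ref{code} with $\eps=r_k$. This gives a Borel map $a_\xi$, while $H$ does
not depend on $\xi$. Put $a:=a_\xi$ on $B_\xi$ and $a:=0$ outside $W_k$.

Any probability on $T$ is carried by the union of a Borel subset of $W_k$ and a Borel subset of $T\setminus W_k$, and $a$ is
Borel on this union. So $a$ is universally measurable and $a\circ\tau$ is $\sF$-measurable. The function
$f(\omega,z):=H(a(\tau(\omega)),z)$ satisfies \eqref{need}.

Finally, in this case $\Omega_k\in\sF$. Let $u_k$ be given by (ii) with $F=\Omega_k$. If $u\in\cA_\omega$ and
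$\|u-e_k\|_\omega\leq r_k$, then $\|u-u_k(\omega)\|_\omega\leq3r_k$. Such $k$ exist with $r_k$ arbitrarily small.
\end{proof}

\section{Proofs of Main Theorems}

\begin{proof}[Proof of Theorem \ref{Main1}]
In the universally complete case $C$ is measurable by \eqref{analytic}, and $D(\omega)=\sup_kJ_\omega(u_k(\omega))$ is
measurable by Proposition \ref{dense}. The implication (a)$\Rightarrow$(b) follows from \eqref{max}. Assume (b).

In Steps 1 and 2, $G_i:[0,\infty)\to[0,\infty)$, $i\in\mN$, are nondecreasing functions with Lipschitz constants $L_i$, extended
by $G_i(\infty):=\sup G_i$. We suppose that for every $\omega$ there is an $i$ with
\begin{equation}\label{gauge}
\sup\{J_\omega(u):u\in\cA_\omega,\ m_\omega(G_i(|u|))<1\}=D(\omega).
\end{equation}

{\bf (Step 1):} We construct a measurable index $i(\omega)$ and measurable functions $u_n$ such that, for all $\omega$ and $n$,
\begin{equation}\label{seq}
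u_n(\omega)\in\cA_\omega,\qquad J_\omega(u_n(\omega))>D(\omega)-2^{-n},\qquad m_\omega(G_{i(\omega)}(|u_n(\omega)|))<1.
\end{equation}
Since $D$ is measurable, so are the sets
\[
F_{i,n,k}:=\{\omega:J_\omega(e_k)-2r_k>D(\omega)-2^{-n},\ \ m_\omega(G_i(|e_k|))+2L_ir_k<1\}.
\]
Hence $R_i:=\bigcap_n\bigcup_k(\Omega_k\cap F_{i,n,k})$ belongs to $\sC$.

These sets cover $\Omega$. Indeed, let $\omega$ and $i$ satisfy \eqref{gauge}, and fix $n$. Take $u\in\cA_\omega$ with
$J_\omega(u)>D(\omega)-2^{-n}$ and $m_\omega(G_i(|u|))<1$. Choose $k$ such that $\|u-e_k\|_\omega\leq r_k$ and these two inequalities
hold with margins larger than $3r_k$ and $3L_ir_k$. Then $\omega\in\Omega_k\cap F_{i,n,k}$.

By Lemma \ref{novikov} there is a measurable $i(\omega)$ with $\omega\in R_{i(\omega)}$. For fixed $n$, the sets
$\Omega_k\cap\{\omega:\omega\in F_{i(\omega),n,k}\}$, $k\in\mN$, lie in $\sC$ and cover $\Omega$. Refine them to a measurable
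partition by Lemma \ref{novikov}, and define $u_n$ on the $k$th piece by Proposition \ref{dense}(ii). This gives \eqref{seq}.

{\bf (Step 2):} We construct a measurable $v$ such that, for every $\omega$,
\begin{equation}\label{median}
v(\omega)\in\cM_\omega,\qquad m_\omega(G_{i(\omega)}(|v(\omega)|))\leq2.
\end{equation}
Apply Lemma \ref{komlos} to $f_n:=G_{i(\omega)}(|u_n|)$, obtaining $\lambda^n$ and $g_n$. By Fatou's lemma, the a.e. limit $g(\omega)$
of $g_n(\omega)$ has integral at most $1$. Define the weighted median
\[
p_n(\omega,z):=\max_I\min_{k\in I}u_k(\omega,z),
\]
where $I$ runs over the subsets of the support of $\lambda^n(\omega)$ with weight at least $1/2$. The function $p_n$ is
measurable, since $\lambda^n$ takes countably many values. For fixed $\omega$ it is a lattice polynomial in the $u_k(\omega)$,
$k\geq n$. So $v:=\limsup_np_n$ satisfies $v(\omega)\in\cM_\omega$ by Lemma \ref{lattice}(iii).

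At each point $(\omega,z)$ the set $\{k:u_k\geq p_n\}$ has weight at least $1/2$, as it contains a maximizing $I$. The set
$\{k:u_k>p_n\}$ has weight less than $1/2$, as otherwise it would give a larger minimum. Thus $\{k:u_k\leq p_n\}$ also has weight
at least $1/2$. Whatever the sign of $p_n$, the same is then true of $\{k:|u_k|\geq|p_n|\}$, and therefore
\[
G_{i(\omega)}(|p_n|)\leq2g_n.
\]
At each point a subsequence of $p_n$ tends to $v$. Hence $G_{i(\omega)}(|v(\omega)|)\leq2g(\omega)$ $m_\omega$-a.e., which proves
\eqref{median}.

{\bf (Step 3):} Fix $j\in\mN$ and take $G_i(s):=2^j\min\{(s-i)^+,1\}$. If $u$ is a dual maximizer at $\omega$, then
$m_\omega(|u|>i)<2^{-j}$ for some $i$, and the truncations $u^K$ show that \eqref{gauge} holds. Step 2 gives a measurable $v_j$ with
\[
v_j(\omega)\in\cM_\omega,\qquad m_\omega(|v_j(\omega)|=\infty)\leq2^{1-j}\qquad\text{for every }\omega.
\]
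Put $w_1:=v_1$. Given $w_{j-1}$, let $k_j(\omega)$ be the least $k\in\mN$ with
\[
m_\omega\{v_j\text{ and }w_{j-1}\text{ are finite and }|v_j-w_{j-1}|>k\}\leq2^{-j},
\]
and define
\[
w_j:=(v_j-k_j)\vee\big(w_{j-1}\wedge(v_j+k_j)\big),\qquad w:=\limsup_jw_j.
\]
All these functions are measurable, and $w_j(\omega),w(\omega)\in\cM_\omega$ by Lemma \ref{lattice}(ii).

Each $w_j$ is finite exactly where $v_j$ is. Consequently $w_j=w_{j-1}\in\mR$ outside a set of $m_\omega$-measure at most
$2^{1-j}+2^{2-j}+2^{-j}$. By the Borel-Cantelli lemma, for $m_\omega$-a.e. $z$ the sequence $w_j(\omega,z)$ is eventually constant
and finite. So $w(\omega)$ is $m_\omega$-a.e. finite for every $\omega$. The modification in Lemma \ref{lattice}(iv) preserves
joint measurability and turns $w$ into a measurable dual maximizer.

{\bf (Step 4):} If there is an integrable maximizer at each $\omega$, its truncations show that \eqref{gauge} holds for
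$G_i(s):=s/i$. The function $v$ of Step 2 then satisfies $m_\omega(|v(\omega)|)\leq2i(\omega)$, and Lemma \ref{lattice}(iv)
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main2}]
By \eqref{BS}, $C=D$ and a dual maximizer exists at each $\omega$. Theorem \ref{Main1} gives (a)$\Rightarrow$(c). Truncation gives
(c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is clear. Statement (a) holds in the universally complete case by Theorem \ref{Main1}.
It also holds if $C(\omega)=\pi_\omega(c(\omega))$ for a kernel $\pi$.

The proof of \eqref{contact} uses only that $C(\omega)=D(\omega)<\infty$ and that $u(\omega)$ is a dual maximizer. If $\pi$ is optimal,
then $(\nabla u)^+\leq c\in L^1(\pi)$, and Lemma \ref{trunc} gives $\pi(\nabla u)=D=\pi(c)$. Hence $\nabla u=c$ $\pi$-a.e.
Conversely, if $\nabla u=c$ $\pi$-a.e., then $(\nabla u)^-=0$ $\pi$-a.e., and the same lemma gives $\pi(c)=D=C$.
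\end{proof}

\begin{proof}[Proof of Theorem \ref{Main3}]
The completion $\sF^P$ is universally complete, so $C$ and $D$ are $\sF^P$-measurable by \eqref{analytic} and
Proposition \ref{dense}. A kernel or a function on $\Omega\times Z$ that is measurable over $\sF^P$ involves only countably many sets
of $\sF^P$. It therefore becomes measurable over $\sF$ once it is replaced on a suitable null set by $\mu_\omega\otimes\nu_\omega$ or
by $0$, respectively. So we may assume that $\sF$ is complete.

We use the following selection theorem \cite[Proposition 7.50]{Be-Sh}. If a nonnegative Borel function is minimized over the
nonempty sections of a Borel set, then for each $\eps>0$ there is a universally measurable $\eps$-minimizer, which is exact
wherever the infimum is attained. Composing it with $\tau$, we get $\pi^\eps\in\cK(\mu,\nu)$ with
$\pi^\eps_\omega(c(\omega))\leq C(\omega)+\eps$, such that $\pi^\eps_\omega$ is optimal whenever $C(\omega)$ is attained. Since
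$\pi_\omega(c(\omega))\geq C(\omega)$ for every kernel, $C^{\mathrm{stoch}}=\mE C$. If this value is finite, a kernel attains it
exactly when it is optimal at almost every $\omega$. This proves (i).

An integrable admissible $u$ satisfies $J_\omega(u)=\lim_KJ_\omega(u^K)\leq D(\omega)$, so $D^{\mathrm{stoch}}\leq\mE D$. For the converse take
the dense sequence $(u_k)$ of Proposition \ref{dense} and put $u_0:=0$. Let $\tilde u_n(\omega)$ be the first of
$u_0(\omega),\dots,u_n(\omega)$ at which $J_\omega$ is largest. Then $\tilde u_n$ is bounded, measurable and admissible, and
$0\leq J_\omega(\tilde u_n(\omega))\uparrow D(\omega)$. Monotone convergence gives $D^{\mathrm{stoch}}=\mE D$. Since $D\leq C$, (ii) follows.

The hypothesis of (iii) holds for finite-valued $c$ by \eqref{BS}. Under that hypothesis, replace $c$ by $0$ on the null set
where it fails or $C=\infty$. Apply Theorem \ref{Main1}, and put $u(\omega):=0$ on that null set. The last assertion follows from
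\eqref{contact} and the description of optimal kernels above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main4}]
We use translations of the circle, as in \cite[Theorem 2.1]{To}. For a measurable set $E\subset\Omega\times\mT\times\{0,1\}$ put
\[
c_E(\omega,(x,j),y):=1-1_E(\omega,y-x,j).
\]
Let $\chi_j(\omega)$ be $1$ if $E_\omega$ contains a point $(s_j,j)$. Otherwise let $\chi_j(\omega)=0$ and $s_j=0$. The plan induced by
$(x,j)\mapsto x+s_j$ and the admissible pair $\psi(x,j)=\chi_j(\omega)-1$, $\phi=0$ have the same value. So both are optimal, and
\[
C=D=1-(\chi_0+\chi_1)/2.
\]
Let $\cN:=\mN^\mN$, which we identify when necessary with the irrational points of $\mT$.

(i) Take $\Omega=\cN$ and $E=B\times\{0\}$, where $B\subset\cN\times\mT$ is a Borel set with nonempty sections and no Borel selection
\cite[18.17]{Kec}. Then $C\equiv1/2$. If a kernel were optimal at every $\omega$, the law of $y-x$ would be a Borel kernel giving
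mass at least $1/2$ to each $B_\omega$. But a Borel set whose sections all have positive mass under a Borel kernel admits a Borel
selection \cite[18.7]{Kec}.

(ii) We begin with a classical diagonal argument. Let $U\subset\cN\times(\cN\times\cN\times\{0,1\})$ be a closed set whose sections
$U_\alpha$, $\alpha\in\cN$, exhaust the closed subsets of $\cN\times\cN\times\{0,1\}$ \cite[22.3]{Kec}. Put
\[
E:=\{(\omega,s,j):(\omega,s,j)\in U_\omega\},\qquad\Omega:=\{\omega\in\cN:E_\omega\text{ is a singleton}\}.
\]
The set $\Omega$ is coanalytic \cite[18.11]{Kec}. For $\omega\in\Omega$ write $E_\omega=\{(s(\omega),j(\omega))\}$.

We claim that $j(\cdot)$ is not measurable on $\Omega$. Suppose that $j=1_B$ on $\Omega$ for a Borel set $B\subset\cN$. The graph of
$1-1_B$ is the image of a closed set $F\subset\cN$ under a continuous injection $\theta$ \cite[13.7]{Kec}. The closed set
$\{(\omega,s,j):s\in F,\ \theta(s)=(\omega,j)\}$ equals $U_\alpha$ for some $\alpha$. Then $\alpha\in\Omega$ and
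$j(\alpha)=1-1_B(\alpha)$, a contradiction.

Over $\Omega$, the cost $c_E(\omega)$ is lower semicontinuous because its zero set is a circle, and $C\equiv1/2$. Suppose that $u$ is a
measurable dual maximizer. Let $(\psi,\phi)$ be its truncation at the least integer $K(\omega)$ for which $J_\omega(u(\omega)^K)>0$. The functions
\[
b_l(\omega):=\int_\mT\phi(\omega,y)\dif y-\int_\mT\psi(\omega,(x,l))\dif x,\qquad l=0,1,
\]
are measurable and $b_0+b_1>0$. Integrating the admissibility inequality along $y=x+s(\omega)$ gives $b_{j(\omega)}(\omega)\leq0$. Hence
$\{j=1\}=\{b_0>0\}$ is measurable, contrary to the claim.

(iii) Keep $\Omega$ and replace $E$ by $E\cap(\Omega\times\mT\times\{1\})$. The cost is again lower semicontinuous, and
$C(\omega)=1-j(\omega)/2$.
\end{proof}

\section{Wasserstein Distance for a Measurable Random Metric}

Let $\mX=\mY$ and $c=d$, where each $d(\omega):\mX\times\mX\to[0,\infty]$ is symmetric, vanishes on the diagonal and satisfies the triangle
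inequality. Apart from joint measurability, no relation between $d$ and the topology of $\mX$ is assumed. Then $C(\omega)$ is the
$1$-Wasserstein distance between $\mu_\omega$ and $\nu_\omega$ for $d(\omega)$. A \emph{Kantorovich-Rubinstein potential} at $\omega$ is a Borel
function $b:\mX\to\mR$ with
\[
|b(x)-b(y)|\leq d(\omega,x,y)\quad\text{for all }x,y,\qquad\lim_{K\to\infty}\big(\nu_\omega(b^K)-\mu_\omega(b^K)\big)=C(\omega).
\]

\begin{theorem}\label{KR}
Let $\Omega$ be Souslin, and let $C$ be finite and measurable. Suppose that $d$ is finite-valued, or that a Kantorovich-Rubinstein
potential exists at each $\omega$. Then there is a measurable $b:\Omega\times\mX\to\mR$ such that $b(\omega)$ is a Kantorovich-Rubinstein
potential at every $\omega$.
\end{theorem}
\begin{proof}
In both cases $C=D$ and a dual maximizer exists at each $\omega$. Let $u=(\psi,\phi)$ be given by Theorem \ref{Main1}. Choosing $\tau$ in
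\eqref{factor} so that $u$ also factors through it, we may assume that $\Omega$ is an analytic subset of $T$ and that all data are
restrictions of Borel functions. With $y$ ranging over the points at finite $d(\omega)$-distance from $x$, put
\[
Lg(\omega,x):=\sup_y\big(g(\omega,y)-d(\omega,x,y)\big),\qquad\bar b(\omega,x):=\inf_y\big(\psi(\omega,y)+d(\omega,x,y)\big).
\]
Then $L$ is increasing and $Lg\geq g$. Admissibility gives $\phi\leq\bar b\leq\psi$, and the triangle inequality gives $L\bar b=\bar b$.

We iterate the separation theorem, as in the usual proof of its version for invariant sets. Let $b_0:=\phi$, and suppose that
$b_n\leq\bar b$ is measurable. Then $Lb_n\leq\bar b$. For rational $q$, the subsets $\{Lb_n>q\}$ and $\{\bar b<q\}$ of $\Omega\times\mX$ are
analytic and disjoint. By Lusin's theorem \cite[14.7]{Kec} some Borel set $B_q$ contains the first and misses the second. The function
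$b_{n+1}(\omega,x):=\sup\{q:(\omega,x)\in B_q\}$ is measurable, and $Lb_n\leq b_{n+1}\leq\bar b$. Thus $b:=\sup_nb_n$ is measurable,
$\phi\leq b\leq\psi$, and $Lb=b$. The last equality means that
\begin{equation}\label{lip}
b(\omega,y)\leq b(\omega,x)+d(\omega,x,y)\quad\text{whenever }d(\omega,x,y)<\infty.
\end{equation}

Fix $\omega$ and a plan $\pi$ of finite cost. For $\pi$-a.e. $(x,y)$ we have $d(x,y)<\infty$, $b(x)\leq\psi(x)<\infty$ and
$b(y)\geq\phi(y)>-\infty$. By \eqref{lip}, $b(\omega)$ is finite a.e. for both marginals. By \eqref{lip} and symmetry, the points where
$b(\omega)$ is infinite are at infinite distance from those where it is finite. Replacing the infinite values by $0$ therefore gives a
measurable real function that is $1$-Lipschitz for each $d(\omega)$. Finally,
\[
C(\omega)\geq\nu_\omega(b(\omega)^K)-\mu_\omega(b(\omega)^K)\geq J_\omega(u(\omega)^K)\to C(\omega).\qedhere
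\]
\end{proof}

\begin{remark}
Let $P$ be a probability on a Souslin space $\Omega$, let $d$ be finite-valued, and suppose that
$\mE(\mu_\omega+\nu_\omega)(d(\omega,x_0,\cdot))<\infty$ for some $x_0$. There is a set of full measure in $\sF$ on which $C$ is finite and
measurable. Apply Theorem \ref{KR} there, subtract $b(\omega,x_0)$, and put $b=0$ elsewhere. Together with Theorem \ref{Main3} this gives
\[
C^{\mathrm{stoch}}=\max_b\mE\big(\nu_\omega(b(\omega))-\mu_\omega(b(\omega))\big),
\]
where $b$ is measurable and each $b(\omega)$ is $1$-Lipschitz for $d(\omega)$. This extends \cite[Theorem 4.2]{Zh}, in which $d$ is the
fixed metric of $\mX$.
\end{remark}

\end{document}
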